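# The Worst-Case Price of Safety Without a Clock: From Stationary Policies to Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The policy that maximizes finite-horizon safety of a stochastic system generally depends on time, whereas synthesis with a time-invariant stochastic barrier function returns a stationary policy. This paper studies the controllers between these two extremes: time-invariant state feedback with $m$ memory states and no clock. Let $\rho^*$ be the optimal probability of leaving the safe set within $H$ steps. We seek the least exponent $\alpha$ such that, for every system, $m$ memory states achieve failure probability $C(\rho^*)^{1/\alpha}$, with $C$ independent of the system. We determine $\alpha$ up to an absolute constant factor for all $m\le H$. It is of order $mH^{1/m}$ for $m\le\ln H$, and of order $1+\ln(H/m)$ for larger $m$. Thus one bit of memory lowers the exponent from order $H$ to order $\sqrt H$, while a bounded exponent needs $\Omega(H)$ memory states. The upper bound comes from an explicit deterministic controller, which can also be built from an interval abstraction. The lower bound covers randomized controllers. It is asymptotic as $\rho^*\to0$ and uses finite systems whose state and action sets grow with $H$.

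**Index Terms:** Probabilistic Safety, Finite-Memory Control, Barrier Function, Finite Abstraction, Stochastic Systems

## I. Introduction

A controller for a safety-critical task must keep a noisy system inside a safe set for the duration of the task, except with small probability. Dynamic programming (DP) yields the smallest such probability [1]. In practice it is approximated by *finite abstractions* or by *stochastic barrier functions* (SBFs) [2], [3].

Laurenti and Lahijanian [4] show that both methods approximate the same DP. They trace the conservatism of SBFs to the choice of the barrier and to a uniform bound on its drift. Their two synthesis procedures differ in one further respect. The abstraction returns a feedback law for each of the $H$ time steps, while the SBF program searches for a single stationary law. No improvement of the barrier can recover what this restriction loses. This suggests a question: *how much safety depends on knowing the time, and how much of it can a small memory recover?*

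The loss can be severe. Proposition 1 gives a system with $H=400$ whose optimal failure probability is below $10^{-9}$, although every deterministic stationary policy fails with probability at least $0.9$ from some initial state. We therefore measure the loss by an exponent. We show that the worst-case exponent for $m$ memory states is, up to an absolute constant factor,
$$\min_{1\le J\le m} J\,(H/m)^{1/J}.$$
The controller that attains this order mainly records how far it is ahead of its deadline, on a logarithmic scale.

The closest earlier work is by Chatterjee and Ibsen-Jensen [5]. For finite-horizon reachability in $n$-state models, they show that $\Theta(n+\log\log(1/\delta))$ bits are necessary and sufficient for additive error $\delta$ when the memory is a counter that ignores the state. Stationary and time-varying policies are also compared in [6], for learning in tabular models, and in [7], for a fixed model over long horizons. Mazouz et al. [8] tighten barrier-type bounds with time-varying certificates and time-dependent controllers. Our bounds allow state-dependent memory updates, do not involve the number of states, and resolve rare failures that an additive error would hide. To our knowledge, the trade-off above is new. One step of our lower bound, Lemma 3, adapts Wang's potential argument for deterministic approximate counting [9], which builds on [10].

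The contributions of this paper are:

- a construction that turns the output of DP, or of an interval abstraction, into a deterministic controller with few memory states and an explicit risk bound,
- worst-case lower bounds, in the limit of small risk, for all randomized controllers with $m$ memory states, and
- the resulting order of the worst-case exponent for every $m\le H$.

Section II formulates the problem and states the main theorem. Section III constructs the controller, and Section IV presents the lower bounds. Section V discusses the trade-off, and Section VI lists open questions. The main proofs are collected in Section VII.

## II. Probabilistic Safety with Finite Memory

We consider the system
$$\mathbf x[k+1]=F(\mathbf x[k],\mathbf u[k],\mathbf v[k]),\tag{1}$$
with a Borel state set $X\subseteq\mathbb R^{n_x}$, a compact action set $U\subset\mathbb R^{n_u}$, a Borel map $F$, and i.i.d. noise $\mathbf v[k]$. Let $T(\cdot\mid x,u)$ be its transition kernel. We assume that $u\mapsto T(A\mid x,u)$ is continuous for every $x$ and every Borel set $A$. This follows from the Lipschitz assumption of [4]. Every finite Markov decision process, with states and actions embedded in $\mathbb R$, satisfies both assumptions.

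Fix a Borel safe set $X_{\rm s}$, its complement $X_{\rm u}$, a nonempty initial set $X_0\subseteq X_{\rm s}$, and a horizon $H\ge1$. The *risk* of a policy $\pi$ is
$$\rho(\pi)=\sup_{x_0\in X_0}\mathbb P\big(\exists k\le H:\ \mathbf x[k]\in X_{\rm u}\ \big|\ \mathbf x[0]=x_0,\pi\big).$$
This is one minus the probabilistic safety of [4]. Let $\rho^*$ be the infimum of $\rho(\pi)$ over all randomized, history-dependent policies.

We index value functions by the number of steps to go. Set $V_0^*=\mathbb 1_{X_{\rm u}}$. For $t\ge1$, set $V_t^*=1$ on $X_{\rm u}$ and
$$V^*_t(x)=\min_{u\in U}\mathbb E_{x'\sim T(\cdot\mid x,u)}[V^*_{t-1}(x')],\qquad x\in X_{\rm s}.\tag{2}$$
These functions are Borel, Borel minimizers exist, and $\rho^*=\sup_{X_0}V_H^*$; see [11, Ch. 3] and [4, Thm. 1].

**Definition 1 (Controller with $m$ modes).** An $m$-mode controller consists of a set $Z$ of $m$ memory states, called *modes*, an initial mode $\mathbf z[0]$, and a stochastic kernel $\sigma$ from $X\times Z$ to $U\times Z$. It acts by
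$$(\mathbf u[k],\mathbf z[k+1])\sim\sigma(\cdot\mid \mathbf x[k],\mathbf z[k]).$$
It is *deterministic* if $\sigma$ is a Borel map. We write $\rho_m$ for the infimum of the risk over $m$-mode controllers.

The kernel $\sigma$ may be designed with knowledge of the system and of $H$, but it does not receive $k$. One-mode controllers are the stationary policies. A controller with $H$ modes can count the steps, so $\rho_H=\rho^*$.

**Definition 2 (Risk exponent).** The exponent $\alpha(H,m)$ is the infimum of the numbers $\alpha\ge1$ for which there is a constant $C=C(H,m,\alpha)$ with
$$\rho_m\le C\,(\rho^*)^{1/\alpha}$$
for every System (1) and all sets $X_{\rm s},X_0$.

Informally, an optimal policy with $\alpha n$ nines of reliability guarantees an $m$-mode controller with about $n$ nines.

**Theorem 1.** For integers $1\le m\le H$, let $G(H,m)=\min_{J\in\{1,\dots,m\}}J(H/m)^{1/J}$. Then
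$$\frac{G(H,m)}{2400}\le\alpha(H,m)\le\frac72\,G(H,m).$$

**Corollary 1.** With absolute implied constants,
$$\alpha(H,m)=\begin{cases}\Theta\big(mH^{1/m}\big)&\text{if }1\le m\le\ln H,\\[2pt] \Theta\big(1+\ln(H/m)\big)&\text{if }\ln H\le m\le H.\end{cases}$$

We have not optimized the constants.

## III. Controllers with Few Modes

The construction starts from any certified time-varying policy.

**Definition 3 (Schedule).** A schedule of value $\varepsilon>0$ consists of Borel functions $V_0,\dots,V_H:X\to[0,\infty)$ and $\pi_1,\dots,\pi_H:X\to U$ such that $V_t\ge1$ on $X_{\rm u}$ for all $t$, $V_H\le\varepsilon$ on $X_0$, and
$$\mathbb E_{x'\sim T(\cdot\mid x,\pi_t(x))}[V_{t-1}(x')]\le V_t(x),\qquad x\in X_{\rm s},\ 1\le t\le H.\tag{3}$$

Recursion (2) gives a schedule of every value $\varepsilon>\rho^*$. Robust value iteration on an interval abstraction [4, Sec. IV-B] also gives a schedule, because the true transition probabilities lie within the intervals.

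A controller without a clock cannot look up $\pi_{H-k}$. Ours instead selects a *deadline* $t$ and applies $\pi_t$. Longer deadlines may carry more risk, so the selection trades time against risk at a fixed exchange rate. This is the time-invariance that underlies exponential criteria in risk-sensitive control [12].

With high probability, a selected deadline can carry large risk only if it far exceeds the true remaining time. The controller can observe that the risk is large. It then knows that it has time to spare, and it switches to a coarser exchange rate.

### A. Control Synthesis

Choose integers $J\ge1$ and $1\le p\le H$, and put
$$R=(H/p)^{1/J},\qquad q=(H^J\varepsilon)^{\frac1{J(R+2)}}.$$
Assume $q<1$, since otherwise the bound below is trivial. Define
$$b_j=pR^{j-1},\qquad\varepsilon_1=\varepsilon,\qquad\lambda_j=\varepsilon_jq^{-(R+1)},\qquad\varepsilon_{j+1}=H\lambda_j/q.\tag{4}$$
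The $\varepsilon_j$ increase strictly, $\varepsilon_{J+1}=1$, and $b_{J+1}=H$. Extend the schedule by $V_t=0$ for $t<0$, and let $\pi_t$ be a fixed action for $t\le0$.

The controller has *phases* $j=1,\dots,J$ and starts in phase 1. In phase 1 only, it also stores $H-k$ modulo $p$. It therefore has $p+J-1$ modes.

An integer $t\le H$ is *admissible* in phase $j$ at state $x$ if $V_t(x)<\varepsilon_{j+1}$ and, when $j=1$, also $t\equiv H-k\pmod p$. At state $x$ the controller proceeds as follows.

1. Select the smallest admissible $t$ that minimizes
$$\phi_j(t,x)=q^{t/b_j}\big(V_t(x)+\varepsilon_j\big).$$
2. If $V_t(x)>\lambda_j$ and $j<J$, increase $j$ by one and return to step 1.
3. Otherwise, apply $\pi_t(x)$.

A minimizer exists because there are admissible negative deadlines and $\phi_j(t,x)\to\infty$ as $t\to-\infty$. The selection ranges over a countable set, so it is Borel.

**Theorem 2.** Given a schedule of value $\varepsilon$, this deterministic controller with $p+J-1$ modes has risk at most
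$$(2J+1)\,q=(2J+1)\,H^{\frac1{R+2}}\,\varepsilon^{\frac1{J(R+2)}}.$$

**Remark 1.** For $p=1$, let $B_j(x)$ be the minimum in step 1. This is a time-invariant function. The proof shows that $q^{k/b_j}B_j(\mathbf x[k])$ is a supermartingale during phase $j$, once it is set to zero on an unlikely overshoot of $V_t$. In this sense, the construction extracts $J$ barrier-like functions from the DP, each with its own stationary feedback law. If the schedule comes from an abstraction, the controller is a table indexed by mode and cell.

## IV. Limits of Finite Memory

We start with one mode, where a small example works at every risk level.

**Proposition 1.** For every $H\ge1$ and $q\in(0,1)$, there is a finite system with $\rho^*\le q^{\lceil H/2\rceil}$ in which every deterministic stationary policy has risk at least $q$, and every randomized stationary policy has risk at least $q/4$.

*Proof.* Let $n=\lceil H/2\rceil$ and take states $y_0,\dots,y_n$, with $y_n$ unsafe. For $i<n$, action *go* moves from $y_i$ to $y_{i+1}$ with probability $q$, and otherwise to a safe absorbing state. For $1\le i<n$, action *coast* starts a deterministic path from $y_i$ that first becomes unsafe after $H-2i+1$ steps. At $y_0$ both actions act as *go*. For each $0\le i<n$, the set $X_0$ contains a state from which $y_i$ is reached deterministically at time $2i$.

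Consider the policy that coasts at $y_i$, $i\ge1$, exactly when the time is $2i$. It fails with probability $q^n$ from $y_0$, and with probability zero from the other initial states.

Given a stationary policy, let $j\ge1$ be the first index at which it coasts with probability at least $1/2$, or $j=n$ if there is none. Start from the initial state that reaches $y_{j-1}$ at time $2j-2$. Action *go* then leads to $y_j$ at time $2j-1\le H$ with probability $q$. If $j=n$, this is a failure. If $j<n$, coasting from there fails at time $H$. The required actions have joint probability at least $1/4$, and probability one for a deterministic policy. ∎

The example in the introduction is $H=400$, $q=0.9$. Together with Theorem 2, the proposition gives $\lceil H/2\rceil\le\alpha(H,1)\le H+2$.

Against several modes, the system must force the controller to confuse histories with different remaining times. It must do so repeatedly, while keeping the probability of some confused history far above $\rho^*$.

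**Theorem 3.** Let $m,n,D\ge1$ be integers.

(a) If $H\ge15^n\,m$, then $\alpha(H,m)\ge n/6$.

(b) If $H\ge(200D)^m$, then $\alpha(H,m)\ge mD/6$.

Both bounds are witnessed by finite systems with a single initial state.

Part (a) forces one confusion at each of $n$ geometrically growing time scales. Part (b) brings together $m+1$ histories at different time scales, two of which must then share a mode.

## V. Memory vs Risk: What Each Bit Buys

Table I summarizes Corollary 1.

| Modes $m$ | Order of $\alpha(H,m)$ |
|---|---|
| $1$ (stationary policy) | $H$ |
| $2$ | $\sqrt H$ |
| any fixed $m$ | $H^{1/m}$ |
| from $\ln H$ to $H^{1-\delta}$, for fixed $\delta\in(0,1)$ | $\ln H$ |
| a fixed fraction of $H$ | $1$ |

*Table I. Worst-case risk exponent as $H\to\infty$.*

- **The first bits matter most.** For $H=10^6$, Proposition 1 gives an exponent of at least $500{,}000$ with one mode. Theorem 2 with $p=1$ gives at most $2004$ with two modes and at most $72$ with six.

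- **A long plateau follows.** About $\log_2\ln H$ bits give an exponent of order $\ln H$. Even $0.99\log_2H$ bits improve it only by a constant factor, although $\lceil\log_2H\rceil$ bits give the exact optimum.

- **Simple controllers attain the optimal order.** The controller of Section III is deterministic and its phase never decreases. Randomization and arbitrary memory updates improve the worst-case exponent by at most a constant factor.

- **Scope.** The exponent is a worst case, and a particular system may lose nothing. Theorem 2 and Proposition 1 are non-asymptotic. Theorem 3 lets $\rho^*\to0$ and uses $2^{O(H^2)}$ states and $O(H^2)$ actions. Theorem 2 reduces the size of the controller, but it still requires a schedule to be computed offline.

## VI. Conclusion and Future Directions

Restricting synthesis to stationary policies is a source of conservatism separate from the quality of the certificate. We determined the order of its worst-case exponent, and how that order falls as memory is added, up to a full clock.

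Three questions remain open. The first is the trade-off at a fixed, moderate target risk, where randomized counting may help more than it does in the small-risk limit. The second is the exponent for structured classes, such as linear systems with Gaussian noise. The third is whether the functions of Remark 1 can be synthesized directly, without first computing $H$ value functions.

## VII. Proofs

### A. Proof of Theorem 2

Fix $x_0\in X_0$ and write $r_k=H-k$. Put $\bar s_1=0$ and $\bar s_j=b_j$ for $j\ge2$. Define the *weight* of a deadline $t$ in phase $j$ at time $k$ as
$$W=q^{(t-r_k-\bar s_j)/b_j}\Big(1+\frac{V_t(\mathbf x[k])}{\varepsilon_j}\Big).\tag{5}$$
For fixed $j$ and $k$, this is a positive multiple of $\phi_j(t,\mathbf x[k])$. Hence each selection minimizes the weight among admissible deadlines.

We follow the controller at times $k=0,\dots,H-1$ and stop at the first *alarm*, which is either of the following events:

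- (A) a selected deadline has weight at least $1/q$;
- (B) after $\pi_t$ is applied in phase $j$, the next state satisfies $V_{t-1}(\mathbf x[k+1])\ge\varepsilon_{j+1}$.

Four facts hold until the first alarm.

*(i) Every selected deadline satisfies $t\ge r_k\ge1$.* Indeed, $W<1/q$ implies $t-r_k>\bar s_j-b_j$. For $j\ge2$ the right side is zero. For $j=1$ it is $-p$, and $t-r_k$ is a multiple of $p$.

*(ii) Every applied deadline satisfies $V_t(\mathbf x[k])\le\lambda_j$.* For $j<J$ this is step 2 of the controller. In any phase, if a selected deadline has $V_t(\mathbf x[k])>\lambda_j$, then (4), (5) and $W<1/q$ give $q^{(t-r_k-\bar s_j)/b_j}<q^R$. Therefore
$$t-r_k>Rb_j=b_{j+1}.\tag{6}$$
For $j=J$ this is impossible, since $t\le H=b_{J+1}$.

*(iii) The first selection in each phase has weight at most $2$.* In phase 1, the deadline $H$ is admissible at time 0 and has weight at most 2. Now let $t$ be the deadline that causes the move from phase $j$ to phase $j+1$. It has $V_t(\mathbf x[k])<\varepsilon_{j+1}$, so it is admissible in phase $j+1$. By (6), its weight in that phase is at most 2.

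*(iv) Every visited state is safe.* This holds at time 0. If $\pi_t$ is applied and (B) does not occur, then $V_{t-1}(\mathbf x[k+1])<\varepsilon_{j+1}\le1$. Since $t-1\ge0$ by (i), the next state is safe.

By (iv), it suffices to bound the probability of an alarm. By (3), (ii) and Markov's inequality, (B) has conditional probability at most $\lambda_j/\varepsilon_{j+1}=q/H$ at each step. Its total contribution is at most $q$.

For (A), fix a phase $j$. Let $Y_0,Y_1,\dots$ be the weights of its successive selections, starting at the stopping time at which the phase is entered. Set $Y_i=0$ if that selection does not take place, because the phase was never entered or has ended, an earlier alarm occurred, or time has run out.

Suppose that the selection with weight $Y_i$ raises no alarm and that its deadline $t$ is applied at time $k$. Unless (B) occurs, $t-1$ is admissible at time $k+1$. In either case,
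$$Y_{i+1}\le q^{(t-r_k-\bar s_j)/b_j}\Big(1+\frac{V_{t-1}(\mathbf x[k+1])}{\varepsilon_j}\Big).$$
By (3), the conditional expectation of the right side is at most $Y_i$. In all other cases $Y_{i+1}=0$.

Thus $(Y_i)$ is a nonnegative supermartingale, and $Y_0\le2$ by (iii). The maximal inequality gives $\mathbb P(\sup_iY_i\ge1/q)\le2q$. Summing over the $J$ phases and adding the contribution of (B) gives $(2J+1)q$. ∎

### B. A Family of Hard Systems

Fix integers $H,N\ge1$ and a number $q\in(0,1)$. An *offer* is a pair $(t,d)$ of nonnegative integers with $t+d\le H$. We call $t$ its *deadline* and $d$ its *depth*. It represents the promise of risk at most $q^{N-d}$ over the next $t$ steps. Let $O$ be the set of offers, and call any subset of $O$ a *menu*.

The states are the menus and one safe absorbing state $\star$. A menu is safe if and only if it contains an offer of depth less than $N$. The initial state is $\{(H,0)\}$, and the action set is $O$. For $c\in\{0,1\}$, let
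$$S_c(M)=\{(t-1,d+c):(t,d)\in M,\ t\ge1\}\subseteq O.$$
From menu $M$ under action $u$, the following *moves* are possible:

- for each $c\in\{0,1\}$ and each menu $M'\supseteq S_c(M)$, a *pass* of cost $c$ to $M'$;
- one *commit* of cost 0, which leads to $\{(t-1,d)\}$ if $u=(t,d)\in M$ with $t\ge1$, and to the empty menu otherwise.

There are at most $\Lambda=2^{|O|+1}+1$ moves. Each move of cost $c$ has probability $q^c/\Lambda$, and the remaining probability goes to $\star$. A pass of cost 0 to exactly $S_0(M)$ is called a *wait*.

Fix a deterministic controller. A *run* is a sequence of at most $H$ moves from the initial state under this controller. It has a final menu, a final mode, a total cost, and a *remaining time* equal to $H$ minus its length.

The available passes do not depend on the action. If two runs end in the same menu and mode, they still do so after both are extended by the same passes.

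Call the controller *$L$-resilient* if no run of cost at most $L$ ends in an unsafe menu. This notion does not involve $q$. It is in the spirit of resilience to a bounded number of disturbances [13].

**Lemma 1.** Let $L\ge1$. If no deterministic $m$-mode controller is $L$-resilient, then $\alpha(H,m)\ge N/L$.

*Proof.* We first show, by induction on $t$, that $V_t^*(M)\le q^{N-d}$ whenever $(t,d)\in M$. This is trivial if $d\ge N$. Otherwise $M$ is safe, which settles $t=0$. For $t\ge1$, take the action $(t,d)$. Each move of cost $c$ leads to a menu containing $(t-1,d+c)$, so it contributes at most $(q^c/\Lambda)\,q^{N-d-c}$ to (2). Summing over the moves proves the claim. In particular, $\rho^*\le q^N$.

Given a randomized $m$-mode controller, choose at each state and mode a most likely pair of action and next mode. This pair has probability at least $1/(m|O|)$. The resulting deterministic controller has an unsafe run of cost at most $L$. The randomized controller follows that run with probability at least $(m|O|\Lambda)^{-H}q^L$.

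Any $\alpha$ allowed in Definition 2 therefore satisfies $(m|O|\Lambda)^{-H}q^L\le Cq^{N/\alpha}$ for all $q\in(0,1)$. Letting $q\to0$ gives $\alpha\ge N/L$. ∎

**Lemma 2.** Let the controller be $L$-resilient. Suppose a run of cost at most $L$ ends in menu $M$ with remaining time $r\ge1$. Then the next action is an offer $(t,d)\in M$ with $t\ge r$ and $d<N$.

*Proof.* If the action is not in $M$, or has $t=0$, or has $d\ge N$, then the commit leads to an unsafe menu. If $1\le t<r$, then the commit followed by $t$ waits reaches the empty menu in $t+1\le r$ steps. None of these moves adds cost. ∎

A run is *committed* if it ends in a singleton $\{(t,d)\}$ with $t\ge r$, where $r$ is its remaining time. Its *depth* is $d$ and its *slack* is $s=t-r$. The empty run is committed, with cost, depth and slack zero. In the situation of Lemma 2, appending the commit gives a committed run of depth $d$ and slack $t-r$.

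**Lemma 3.** Fix a deterministic $m$-mode controller and a committed run with cost $c$, depth $d$, slack $s$ and remaining time $r$. Let $K,w\ge1$ be integers with $r^0:=r-2K(w+1)\ge0$. Then the run has two extensions, not necessarily distinct, that end in the same mode and in the same menu
$$\{(r^0+s+aw,\ d+a):\ 0\le a\le2K\}.\tag{7}$$
They satisfy:

- the *light* extension has cost at most $c+2m$ and remaining time at least $r^0$;
- the *heavy* extension has cost at most $c+2K$ and remaining time $h\in[r^0+Kw,\ r^0+2Kw]$.

*Proof.* For $0\le i\le2K$, let
$$M_i=\{(r+s-i(w+1)+aw,\ d+a):\ 0\le a\le i\}.$$
The coordinates are nonnegative and sum to $r+s+d-(i-a)(w+1)\le H$, so each $M_i$ is a menu. The given run ends in $M_0$.

There are two routes from $M_i$ to $M_{i+1}$. Route 1 is a single pass of cost 1. Route 0 consists of $w$ waits followed by a pass of cost 0. A word $\omega\in\{0,1\}^i$ with $|\omega|$ ones thus defines an extension that ends in $M_i$, with cost $c+|\omega|$ and remaining time $r-i(w+1)+|\omega|w$. Let $z(\omega)$ be its final mode.

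The rest of the proof adapts the potential argument of [9]. For $0\le a\le2m$, define
$$g_i(a)=\max\{|\omega'|:\ \omega,\omega'\in\{0,1\}^i,\ |\omega|\le a,\ z(\omega)=z(\omega')\}.$$
Appending the same letter to both words gives
$$g_{i+1}(a)\ge g_i(a),\qquad g_{i+1}(a+1)\ge g_i(a)+1\quad(a<2m\text{ in the second inequality}).$$

The function $g_i$ is nondecreasing. Each of its values is the largest number of ones among the words leading to some mode, so it takes at most $m$ values. Hence $g_i(a)=g_i(a+1)$ for at least $m+1$ indices $a<2m$. For each such index, $g_{i+1}(a+1)\ge g_i(a+1)+1$.

The sum $\sum_ag_i(a)$ therefore grows by at least $m+1$ with each $i$. Consequently $(2m+1)\,g_{2K}(2m)\ge2K(m+1)$, and so $g_{2K}(2m)\ge K$. Words $\omega,\omega'$ attaining this maximum give the light and heavy extensions. ∎

### C. Proof of Theorem 3(a)

Set $K=2mn$, $N=nK/2$ and $L=3K$, so that $N/L=n/6$. By Lemma 1, it suffices to derive a contradiction from the existence of an $L$-resilient deterministic $m$-mode controller.

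We construct committed runs for $i=0,\dots,n$ with
$$\text{cost}\le2mi,\qquad iK/2\le\text{depth}<N,\qquad\text{slack}\le5^iK/2.$$
For $i=0$, take the empty run. Step $i\to i+1$ will use at most $2K(5^i+1)+1\le5^{i+1}K$ moves. The total is at most $\frac52mn5^n\le15^nm\le H$. Hence $r^0\ge1$ in every application of Lemma 3.

Given run $i<n$, with depth $d$ and slack $s$, apply Lemma 3 with $w=5^i$. Both extensions have cost at most $3K$, and the controller takes the same action after both.

By Lemma 2 for the heavy extension, this action is an offer of (7) with $s+aw\ge Kw$ and $d+a<N$. Since $s\le Kw/2$, we get $a\ge K/2$.

Append the commit to the light extension. By Lemma 2, the result is committed. Its cost is at most $2m(i+1)$, its depth is $d+a\ge(i+1)K/2$, and its slack is at most $s+2Kw\le5^{i+1}K/2$. This completes the step.

For $i=n$, the depth is both at least $N$ and less than $N$, a contradiction. ∎

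### D. Proof of Theorem 3(b)

Set $K=2m^2$, $N=mDK/2$ and $L=3K$, so that $N/L=mD/6$. Suppose again that an $L$-resilient deterministic $m$-mode controller exists. For $1\le j\le m$ and $k\ge0$, let
$$w(j,k)=9^jD^{j-1}2^{\lfloor k/D\rfloor},\qquad\bar w=w(m,mD-1)=9^m(2D)^{m-1}.$$
A committed run with cost $c$, slack $s$ and depth $d$ is said to have *rank $k$ in slot $j$* if
$$c\le2mj,\qquad s\le2K\sum_{k'=0}^{k-1}w(j,k'),\qquad d-\frac{s}{w(j,k)}\ge\frac{kK}2.\tag{8}$$
Such a run also has rank $k$ in every higher slot. The empty run has rank 0 in every slot.

We keep one run in each of the slots $1,\dots,m$, with ranks $k_1\le\dots\le k_m<mD$. Initially all of them are the empty run. An extra slot 0 always holds the empty run.

*Claim.* If all stored runs have remaining time at least $r_*\ge7K\bar w$, then they can be updated so that the ranks remain ordered and below $mD$, their sum increases, and all remaining times are at least $r_*-7K\bar w$.

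The claim implies the theorem. Since $7m^4\le11^m$,
$$m^2D\cdot7K\bar w=7m^4(18D)^m\le(200D)^m\le H.$$
So the claim can be applied $m^2D$ times. The ranks then sum to at least $m^2D$, although each is below $mD$. This contradiction and Lemma 1 give the result. We prove the claim in four steps.

*Step 1: separate the scales.* Let $s_j$ and $d_j$ be the slack and depth of the run in slot $j$. Put $w_0=1$, $w_j=w(j,k_j)$ for $j\ge1$, and
$$\Delta_j=s_j+2Kw_j+1.$$
For $j\ge1$ we have $\sum_{k'=0}^{k_j}w(j,k')<2Dw_j$. By (8) and integrality, $\Delta_j\le4KDw_j$. Also $\Delta_0\le4K$.

We have $w_1\ge9$, and the ordering of the ranks gives $w_{j+1}\ge9Dw_j$ for $1\le j<m$. Hence $\Delta_j\le\frac49Kw_{j+1}$ for all $j<m$. Summing a geometric series yields
$$\sum_{j<l}\Delta_j\le\frac{Kw_l}{2},\qquad1\le l\le m.\tag{9}$$

*Step 2: bring all slots to one menu.* Apply Lemma 3 to each slot $j=0,\dots,m$ with $w=w_j$. This gives a light run, a heavy run, numbers $r_j^0$ and $h_j$, and a menu
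$$\mathcal M_j=\{(r_j^0+s_j+aw_j,\ d_j+a):\ 0\le a\le2K\}.$$
At this point $h_j\ge r_j^0\ge r_*-4K\bar w$.

Appending a wait to both runs of a slot lowers $r_j^0$, $h_j$ and all deadlines in $\mathcal M_j$ by one, and keeps the two modes equal. We keep the same symbols for the lowered quantities. Choose the numbers of waits so that
$$h_m=r_*-4K\bar w-1,\qquad r_j^0=h_{j+1}-\Delta_j\quad(j=m-1,\dots,0).\tag{10}$$
Since $h_j-r_j^0\le2Kw_j<\Delta_j$, these targets satisfy $h_0<\dots<h_m$. In particular, every slot needs at least one wait. By (9) and (10), for $i<l$,
$$r_i^0\ \ge\ h_l-\sum_{j=i}^{l-1}\Delta_j\ \ge\ h_l-\frac{Kw_l}2\ \ge\ r_l^0+\frac{Kw_l}2.\tag{11}$$
Thus every $r_j^0$ is at least $r_m^0\ge r_*-6K\bar w-1\ge1$. The waits therefore fit within the horizon, and no offer expires.

In every slot, replace the last wait by a pass of cost 0 to the larger menu $\mathcal M=\mathcal M_0\cup\dots\cup\mathcal M_m$. All light and heavy runs now end in $\mathcal M$, and the two runs of each slot share a mode.

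*Step 3: two slots share a mode.* There are $m+1$ slots, so two slots $i<j$ end in the same mode and take the same action. All their runs have cost at most $2m^2+2K=L$.

By Lemma 2 for the heavy run of slot $j$, the common action is an offer of $\mathcal M$ with deadline at least $h_j$ and depth below $N$. By (10), every deadline in $\mathcal M_{j'}$ with $j'<j$ is at most $h_{j'+1}-1<h_j$. The action is therefore
$$(r_l^0+s_l+aw_l,\ d_l+a)\qquad\text{for some }l\ge j\text{ and }0\le a\le2K.$$

Append the commit to the *light run of slot $i$*. By Lemma 2 and (11), the result is a committed run whose cost, depth and slack satisfy
$$c'\le2m(i+1)\le2ml,\qquad d'=d_l+a<N,\qquad0\le s'\le s_l+aw_l-\frac{Kw_l}2.$$
Its remaining time is at least $r_*-6K\bar w-2\ge r_*-7K\bar w$.

*Step 4: the rank increases.* We have $s'\le s_l+2Kw_l$. Since $s'\ge0$ and $w(l,k_l+1)\ge w_l$, we also have
$$d'-\frac{s'}{w(l,k_l+1)}\ \ge\ d'-\frac{s'}{w_l}\ \ge\ d_l-\frac{s_l}{w_l}+\frac K2\ \ge\ \frac{(k_l+1)K}2.$$
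So the new run has rank $k_l+1$ in slot $l$. Moreover, $d'<N$ implies $k_l+1<mD$.

Store this run, with rank $k_l+1$, in slot $l$ and in every higher slot whose rank was $k_l$. The ranks stay ordered and their sum increases. This proves the claim. ∎

### E. Proofs of Theorem 1 and Corollary 1

*Upper bound.* Fix $J\le m$ and take $p=m-J+1$. Apply Theorem 2 to the schedule given by (2), and let $\varepsilon\downarrow\rho^*$. This gives $\alpha(H,m)\le J(R+2)$.

Since $m\le Jp$ and $J^{1/J}\le3/2$, we have $R\le\frac32(H/m)^{1/J}$. Hence $J(R+2)\le\frac72J(H/m)^{1/J}$. Minimizing over $J$ proves the upper bound.

*Lower bound.* If $H\ge200^m$, apply Theorem 3(b) with $D=\lfloor H^{1/m}/200\rfloor\ge H^{1/m}/400$. This gives
$$\alpha(H,m)\ge\frac{mH^{1/m}}{2400}\ge\frac{G(H,m)}{2400}.$$

If $H<200^m$, put $y=\ln(H/m)$, $n=\lfloor y/\ln15\rfloor$ and $J=\max\{1,\lceil y/\ln200\rceil\}$. Then $J\le m$ and $J\le n+1$, so $G(H,m)\le200(n+1)$. We have $\alpha(H,m)\ge1$ by definition, and $\alpha(H,m)\ge n/6$ by Theorem 3(a) when $n\ge1$. Thus $G(H,m)\le1400\,\alpha(H,m)$. This proves Theorem 1.

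*The corollary.* With $y=\ln(H/m)$, we have $G(H,m)=\min_{J\le m}Je^{y/J}\ge1+y$.

If $m\ge y$, the choice $J=\max\{1,\lceil y\rceil\}$ gives $G(H,m)\le e(1+y)$. This covers all $m\ge\ln H$.

If $m\le y$, the function $Je^{y/J}$ is nonincreasing on $[1,m]$. So $G(H,m)=m(H/m)^{1/m}$, which is within a factor $3/2$ of $mH^{1/m}$.

In the remaining range $y<m\le\ln H$, we have $y\ge\frac12\ln H$. Both $1+y$ and $mH^{1/m}$ are then of order $\ln H$. ∎
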